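# The Projection Complexity of the Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein distance is computed by sorting finitely many projections of the data. The usual Monte Carlo guarantees concern one pair of inputs, whereas embeddings and training objectives reuse the same projections for all inputs. We study how many projections are needed for guarantees that hold over all pairs of $n$-point clouds in $\mathbb R^d$. We show that $\widetilde\Theta(n^2d)$ projections are necessary and sufficient to approximate the sliced 2-Wasserstein distance uniformly within a constant factor. We then show that polynomially fewer suffice to preserve the Wasserstein distance itself as well as slicing can. With $n^{3/2+\varepsilon}d$ Gaussian projections, the distortion is $O_\varepsilon(n^{1/2+\varepsilon})$, and the exponent $1/2$ is optimal. The best previous bound was distortion $\widetilde O(n^2)$ with $\widetilde O(n^2d)$ projections. For clouds whose normalized distance is comparable to their radius, and for $d\ge\ln n$, the number of projections needed for near-optimal distortion is $\widetilde\Theta(nd)$.

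## 1 Introduction

Optimal transport between two point clouds on a line reduces to sorting. The sliced Wasserstein distance (Rabin et al., 2011) exploits this in higher dimensions by averaging the transport cost over one-dimensional projections. In practice, the average is taken over $D$ directions. For a fixed pair of clouds, the resulting error is an ordinary Monte Carlo error.

Often, however, the directions are chosen first. Concatenating the sorted projections gives a permutation-invariant embedding, which is applied to every input of a set or graph network (Balan et al., 2025). A model trained against fixed directions produces a cloud that depends on them. Both uses call for guarantees that hold over all clouds simultaneously.

Two such guarantees are natural. One is *uniform convergence*: the finite average should be close, in relative error, to the full average. The other is low *distortion*: the finite average should be comparable to the Wasserstein distance. Dym et al. (2025) obtain distortion $\widetilde O(n^2)$ from $\widetilde O(n^2d)$ directions, and prove that no directions achieve distortion $o(\sqrt n)$ when $d\ge2$. This leaves open both the best distortion and the number of directions needed for either guarantee.

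We find that the two guarantees have different costs. The sliced distance can be dominated by rare directions, and an adversary can neutralize the rare directions in a given sample. This makes uniform convergence expensive. Low distortion requires less. We show that a rare direction is needed only when the projected cumulative distribution functions (CDFs) differ by a correspondingly large amount. Such a difference is visible in a small subsample of the clouds, which limits what the adversary can do.

Our contributions are as follows:

1. A dimension-free comparison between the Wasserstein and sliced distances that remains valid when small differences between CDFs are ignored in rare directions (Section 4).
2. Matching bounds of $\widetilde\Theta(n^2d)$ projections for uniform convergence, in every dimension $d\ge2$. The lower bound covers arbitrary directions and weights (Section 5).
3. Distortion $O_\varepsilon(n^{1/2+\varepsilon})$ from $n^{3/2+\varepsilon}d$ projections, and matching bounds of $\widetilde\Theta(nd)$ for well-separated clouds (Section 6).

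We do not determine the exact number of projections needed for near-optimal distortion over *all* pairs. For $d\ge\ln n$, our results place it between $\widetilde\Omega(nd)$ and $n^{3/2+o(1)}d$.

## 2 Related Literature

Balan et al. (2025) showed that injective sorting embeddings are bi-Lipschitz. Distortion $O(n^2)$ was obtained in the plane by Carrière et al. (2017), and in all dimensions by Dym et al. (2025), which is the closest work to ours. The number of projections needed for injectivity is studied by Dym et al. and by Lester and Sørensen (2026). Nadjahi et al. (2020) bound the Monte Carlo error for a fixed pair of measures.

For general measures on a ball, the Wasserstein and sliced distances are only Hölder equivalent (Bonnotte, 2013). The exponents are studied by Carlier et al. (2025), Niles-Weed and Shkrob (2026), and Zighem (2026). Those comparisons use all directions, and their exponents deteriorate with the dimension.

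Our proofs use several established ideas. Matching through random grids follows Indyk and Thaper (2003), with the Gaussian slabs of Datar et al. (2004). Fourier estimates for boxes and half-spaces are standard in discrepancy theory (e.g., Chen and Travaglini, 2011), as is the pigeonhole principle behind our last lower bound (Beck, 1981). Leqi et al. (2022) obtain uniform CDF bounds by counting the permutations that sort a class of losses, and transfer these bounds to functionals of the distribution. We likewise count orderings and integrate a uniform CDF bound, but need relative error. Subsampling at a rate that depends on the level being estimated is a form of Maurey's method, as used by Rudelson and Vershynin (2008).

## 3 Preliminaries

A cloud is a multiset of $n\ge3$ points in $\mathbb R^d$. We write $L=\ln n$, and use $C,c$ for positive absolute constants that may change between occurrences. The vector $g$ is standard Gaussian in $\mathbb R^d$.

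Fix clouds $X,Y$. For $a\in\mathbb R^d$, let $u_1\le\dots\le u_n$ and $v_1\le\dots\le v_n$ be the sorted values of $\langle a,x_i\rangle$ and $\langle a,y_i\rangle$. Define
$$
W^2=\min_{\pi}\sum_i|x_i-y_{\pi(i)}|^2,\qquad w(a)^2=\sum_i(u_i-v_i)^2,\qquad S^2=\mathbb E\,w(g)^2,
$$
where $\pi$ ranges over permutations. The usual 2-Wasserstein and sliced 2-Wasserstein distances are $W/\sqrt n$ and $S/\sqrt{nd}$. For $A=(a_1,\dots,a_D)$, let
$$
S_A^2=\frac1D\sum_{j=1}^Dw(a_j)^2 .
$$
Nonnegative weights can be absorbed into the lengths of the $a_j$. The *distortion* of $A$ is $\sup(S_A/W)\cdot\sup(W/S_A)$, with suprema over pairs of distinct clouds.

We call $A$ *Gaussian* if its columns are independent copies of $g$, and write $\mathbb P_D$ for their empirical measure. Given a failure probability $\delta\in(0,1)$, set $\bar d=d+\ln(1/\delta)$.

Since sorting is optimal on the line, an optimal matching $\pi$ in $\mathbb R^d$ satisfies
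$$
w(a)^2\le\sum_i\langle a,x_i-y_{\pi(i)}\rangle^2. \tag{1}
$$
In particular, $w(g)^2/W^2$ is at most a convex combination of $\chi^2_1$ variables, and so has an exponential tail.

## 4 Transport with Slack in the Ranks

We begin with a relaxation of the one-dimensional cost.

**Definition 4.1.** For an integer $q\ge0$, the *cost with slack $q$* is
$$
w_q(a)^2=\sum_{i=1}^{n-q}\big[(v_i-u_{i+q})_+^2+(u_i-v_{i+q})_+^2\big].
$$

It is nonincreasing in $q$, equals $w(a)^2$ for $q=0$, and vanishes for $q\ge n$. Let $F_X(t)=\#\{i:u_i\le t\}$ and $F_Y(t)=\#\{i:v_i\le t\}$. Exactly $(F_X(s)-F_Y(t)-q)_+$ indices $i$ satisfy $u_{i+q}\le s$ and $t<v_i$. Integrating over $s<t$ gives
$$
w_q(a)^2=2\iint_{s<t}\big[(F_X(s)-F_Y(t)-q)_++(F_Y(s)-F_X(t)-q)_+\big]\,ds\,dt. \tag{2}
$$
Thus slack absorbs sup-norm errors in the CDFs. The next theorem shows that the relaxed cost still controls $W$ when the slack is small on average. It is proved in Appendix A.

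**Theorem 4.2.** *The following hold for all $d$ and all clouds $X,Y$.*

*(a) $W^2\le CL^C\,n\,S^2$.*

*(b) Let $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$. If $q:\mathbb R^d\to\mathbb Z_{\ge0}$ is measurable and $\mathbb E\,q(g)\le n^{-\varepsilon}$, then*
$$
W^2\le n^{1+\varepsilon}\,\mathbb E\,w_{q(g)}(g)^2 .
$$

**Remark 4.3.** Part (b) permits slack of nearly $K$ on a set of directions of probability $1/K$. The proof bounds the difference between the numbers of points of $X$ and $Y$ in a random box. The ignored part of the CDFs changes this difference by at most $1/2$. Since the difference is an integer, little is lost.

## 5 Uniform Convergence for the Sliced Distance

The results of this section are proved in Appendix B.

### 5.1 Counting Orderings

Let $\mathcal C_k$ consist of the sets $\{a:w_q(a)^2>r\}$, over all pairs of $k$-point clouds, all $q$, and all $r$. Once the ordering of the projections is fixed, $w_q^2$ is a quadratic form in the points. Counting orderings therefore controls $\mathcal C_k$.

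**Lemma 5.1.** *Let $A$ be Gaussian with $D\ge\bar d$, and let $\gamma_k=k\bar dL\ln(eD/\bar d)/D$. With probability at least $1-\delta$, all clouds satisfy $S_A\le CW$, and*
$$
|\mathbb P_D(E)-\mathbb P(g\in E)|\le C\Big(\sqrt{\mathbb P(g\in E)\,\gamma_k}+\gamma_k\Big)
$$
*for all $k\le n$ and $E\in\mathcal C_k$.*

### 5.2 The Number of Projections

**Theorem 5.2.** *Let $\alpha\in(0,1/2]$, and let $A$ be Gaussian with $D\ge C\alpha^{-2}n^2\bar d\,\ln^C(n/\alpha)$. With probability at least $1-\delta$, all clouds satisfy*
$$
|S_A^2-S^2|\le\alpha S^2 .
$$

A pair of clouds has only $2nd$ parameters. Nevertheless, the additional factor $n$ cannot be removed by any choice of directions.

**Theorem 5.3.** *Let $d\ge2$ and let $A$ be arbitrary. If $S^2/\Gamma\le S_A^2\le S^2$ for all clouds, then*
$$
\Gamma\ge\frac{c\,n}{L}\sqrt{\frac dD}.
$$

After rescaling $A$, any constant-factor approximation therefore requires $D=\Omega(n^2d/L^2)$. Together, the two theorems determine the projection complexity of uniform convergence up to logarithmic factors in $n$.

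## 6 Low Distortion without Uniform Convergence

The results of this section are proved in Appendix C. The first shows that events defined with large slack can be detected with fewer directions.

**Lemma 6.1.** *On the event of Lemma 5.1, all clouds, all integers $q\ge0$, and all $r>0$ satisfy*
$$
\mathbb P_D(w^2>r)\ge\tfrac12\,\mathbb P(w_q(g)^2>r)-C\gamma_k-2n^{-10},
$$
*where $k=\min\{n,\lceil Cn^2L/q^2\rceil\}$, with $k=n$ when $q=0$.*

Up to small factors, Theorem 4.2(b) supplies an event of probability $1/K$ with slack $K$. Detecting it takes about $Kd\min\{n,(n/K)^2\}\le n^{3/2}d$ directions.

**Theorem 6.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $A$ is Gaussian and $D\ge C_\varepsilon n^{3/2+\varepsilon}\bar d$, then with probability at least $1-\delta$, all clouds satisfy*
$$
\frac{W}{C_\varepsilon n^{1/2+\varepsilon}}\le S_A\le CW .
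$$

**Remark 6.3.** For fixed $\delta$ and $D$ of this order, Theorem 5.3 shows that $S_A$ fails to approximate $S$ by a polynomial factor when $\varepsilon<1/2$. Its distortion nevertheless nearly matches the $\Omega(\sqrt n)$ lower bound of Dym et al. (2025).

A nearly linear number of directions suffices if we allow a small additive error.

**Theorem 6.4.** *Let $A$ be Gaussian with $D\ge\bar d$. With probability at least $1-\delta$, for every $R$ and all clouds $X,Y$ in a common ball of radius $R$,*
$$
W^2\le CL^C\left(nS_A^2+nR^2\cdot\frac{n\bar d\ln(eD/\bar d)}{D}\right).
$$

**Theorem 6.5.** *Let $n\ge C$, $d\ge L$, and $d\le D\le nd/L$. Let $A$ be arbitrary, scaled so that $S_A\le W$ for all clouds. Then there are distinct clouds in a ball of some radius $R$ with*
$$
W^2\ge\frac{c\,nR^2}{L}\qquad\text{and}\qquad W^2\ge\frac{c\,n^2d}{DL^4}\,S_A^2 .
$$

Thus, for $d\ge L$, distortion $\widetilde O(\sqrt n)$ on the pairs with $W/\sqrt n\ge R/\operatorname{polylog}n$ takes $\widetilde\Theta(nd)$ projections.

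## 7 Discussion

Uniform convergence of the sliced distance takes $\widetilde\Theta(n^2d)$ projections. Preserving the Wasserstein distance with near-optimal distortion takes polynomially fewer, and takes $\widetilde\Theta(nd)$ for well-separated clouds in high dimension.

Two questions remain. The first is whether the additive term in Theorem 6.4 can be removed when $D=\widetilde O(nd)$. The second is whether the distortion $\widetilde\Omega(n\sqrt{d/D})$ of Theorem 6.5 is attainable when $D\ll nd$. We have not optimized logarithmic factors.

## Appendix A: Proof of Results in Section 4

Let $Z$ consist of the $2n$ labelled points of $X$ and $Y$, with signs $\chi_z=1$ on $X$ and $\chi_z=-1$ on $Y$. The *charge* of $Q\subseteq Z$ is $\mu(Q)=\sum_{z\in Q}\chi_z$. We use the convention $\hat f(s)=\int f(t)e^{-is\cdot t}dt$.

### A.1 Auxiliary Lemma

Fix an odd integer $M\ge3$, numbers $0<\sigma_1,\dots,\sigma_M\le\sigma$ and $\Lambda\ge2n$, and a measurable slack function $q$. Write $\Theta=\mathbb E\,w_{q(g)}(g)^2$. For independent standard Gaussian vectors $g_1,\dots,g_M$, let $p_z=(\sigma_j\langle g_j,z\rangle)_{j\le M}$, and define
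$$
h(t)=\sum_z\chi_z\mathbf 1\{p_z-t\in[-\tfrac12,\tfrac12)^M\}.
$$
This is the charge of the box centered at $t$. Let $d_j(z,t)=\operatorname{dist}((t-p_z)_j,\{\pm\frac12\})$, and set
$$
G=\Big\{t:\ \sum_z\frac{1+|t-p_z|_\infty}{d_j(z,t)}\le\frac{\Lambda\sigma}{\sigma_j}\ \text{ for all }j\Big\}.
$$
Boxes centered in $G$ have few points close to the hyperplanes containing their faces.

**Lemma A.1.** *For every power of two $N_*\ge2$, there is a decomposition $h=h_1+h_2+h_3$ almost everywhere such that*
$$
\mathbb E\int_G|h_1|^2\le C(M\ln N_*)^4\Lambda\sigma^2\Theta,\qquad
\mathbb E\|h_2\|_\infty\le C_M(\ln N_*)^M\,\mathbb Eq(g),\qquad
\int|h_3|^2\le\frac{CMn^2}{N_*}.
$$
*Here $C_M$ depends only on $M$. If $q\equiv0$, then $h_2=0$.*

*Proof.* Let $\beta(r)=2\sin(r/2)/r$ and $B(s)=\prod_i\beta(s_i)$, so that
$$
\hat h(s)=B(s)\sum_z\chi_ze^{-is\cdot p_z}.
$$
The function $B^2/(2\pi)^M$ is a probability density. Under it, the coordinates are independent, and each has density at most $r^{-2}$ at $r$. We denote the corresponding expectation by $\mathbb E_s$.

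**Step 1: The decomposition.** On the region where $|s_j|=|s|_\infty$, write $s=r\omega$ with $r\in\mathbb R$, $\omega_j=1$, and $|\omega_i|\le1$. Since $M$ is odd, $ds=r^{M-1}dr\,d\omega$. Put
$$
a_\omega=\sum_i\omega_i\sigma_ig_i,\qquad \nu_\omega^2=\sum_i\omega_i^2\sigma_i^2,\qquad q_\omega=q(a_\omega/\nu_\omega).
$$
Then $\omega\cdot p_z=\langle a_\omega,z\rangle$, and $a_\omega/\nu_\omega$ is standard Gaussian.

Sort in direction $a_\omega$, breaking ties by label. Each nonzero term in Definition 4.1 with slack $q_\omega$ determines a pair $(x,y)\in X\times Y$. Each point is in at most two pairs. The signed indicators of the projected intervals of these pairs sum to
$$
(F_X-F_Y-q_\omega)_+-(F_Y-F_X-q_\omega)_+ .
$$
The remainder $e_\omega$ of $F_X-F_Y$ has compact support and satisfies $|e_\omega|\le q_\omega$. Differentiating and taking Fourier transforms gives
$$
\sum_z\chi_ze^{-ir\langle a_\omega,z\rangle}
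=\sum_{(x,y)}\big(e^{-ir\langle a_\omega,x\rangle}-e^{-ir\langle a_\omega,y\rangle}\big)+ir\,\hat e_\omega(r). \tag{3}
$$

Fix a smooth even probability density $\varphi$ supported in $[-1,1]$. Define $\hat h_1$ and $\hat h_2$ by multiplying the two terms on the right of (3) by $B(r\omega)\hat\varphi(r/N_*)$. What remains is $\hat h_3(s)=\hat h(s)(1-\hat\varphi(|s|_\infty/N_*))$.

**Step 2: The terms $h_3$ and $h_2$.** Plancherel's theorem gives
$$
\int|h_3|^2\le4n^2\,\mathbb E_s\min\{4,|s|_\infty^2/N_*^2\}\le CMn^2/N_* .
$$

In the inversion formula for $h_2$, the factor multiplying $i\hat e_\omega(r)e^{ir\omega\cdot t}$ is
$$
r^MB(r\omega)\hat\varphi(r/N_*)=\hat\varphi(r/N_*)\prod_i\frac{2\sin(r\omega_i/2)}{\omega_i}.
$$
Up to a unimodular constant, this is the Fourier transform of the function obtained from $N_*\varphi(N_*\cdot)$ by taking centered difference quotients with steps $\omega_1,\dots,\omega_M$. A difference quotient has norm at most $2/|\omega_i|$ on $L^1$, and is also a local average of a derivative. The resulting function therefore has $L^1$ norm at most $C_M\prod_i\min\{N_*,1/|\omega_i|\}$. Hence
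$$
\|h_2\|_\infty\le C_M\sum_j\int q_\omega\prod_{i\ne j}\min\{N_*,1/|\omega_i|\}\,d\omega .
$$
Taking expectations proves the bound on $h_2$.

**Step 3: Splitting $h_1$.** Put $\psi_1=\hat\varphi$, and $\psi_N(r)=\hat\varphi(r/N)-\hat\varphi(2r/N)$ for $N=2,4,\dots,N_*$. These functions sum to $\hat\varphi(r/N_*)$.

For each $j$, each $N$, and each $\kappa\in\{1,\frac12,\dots,\frac1N\}$, let $\Omega$ be the set of $\omega$ with $\omega_j=1$ and
$$
\kappa/2<\max_{i\ne j}|\omega_i|\le\kappa .
$$
The lower bound is dropped when $\kappa=1/N$. This splits $h_1$ into at most $CM\ln^2N_*$ pieces. It suffices to show that each piece $f$ satisfies
$$
\mathbb E\int_G|f|^2\le CM^2\Lambda\sigma^2\Theta. \tag{4}
$$

Fix a piece. For a pair $(x,y)$, let $\xi=\langle a_\omega,y-x\rangle$. If $|\xi|\le1/N$, assign the coefficient $1-e^{-ir\xi}$ to $x$. Otherwise assign $1$ to $x$ and $-1$ to $y$. Let $c_z(r,\omega)$ be the total assigned to $z$. Then
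$$
\sum_z|c_z(r,\omega)|^2\le4\max\{r^2,N^2\}\,w_{q_\omega}(a_\omega)^2, \tag{5}
$$
and $f=\sum_zf_z$, where
$$
f_z(t)=(2\pi)^{-M}\int_\Omega\int_{\mathbb R}r^{M-1}B(r\omega)\psi_N(r)c_z(r,\omega)e^{ir\omega\cdot(t-p_z)}\,dr\,d\omega .
$$

**Step 4: Few points contribute on $G$.** As functions of $r$, the four factors
$$
2r^{M-2}\sin(r/2),\qquad\prod_{i\ne j}\beta(r\omega_i),\qquad\psi_N(r),\qquad c_z(r,\omega)
$$
are Fourier transforms of distributions supported, respectively, in
$$
\{\pm\tfrac12\},\qquad[-M\kappa/2,M\kappa/2],\qquad[-2/N,2/N],\qquad[-1/N,1/N].
$$
The inner integral therefore vanishes unless $\omega\cdot(t-p_z)$ is within $3/N+M\kappa/2$ of $\{\pm\frac12\}$. Since $\kappa\ge1/N$ and $M\ge3$,
$$
f_z(t)\ne0\quad\Longrightarrow\quad d_j(z,t)\le2M\kappa(1+|t-p_z|_\infty).
$$
For $t\in G$, the number of such $z$ is at most
$$
\Lambda\min\{1,\,2M\kappa\sigma/\sigma_j\}. \tag{6}
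$$

**Step 5: The total energy.** We claim that
$$
\mathbb E_s\big[\mathbf 1\{\omega\in\Omega\}\psi_N(r)^2\max\{r^2,N^2\}\big]\le CM/\kappa. \tag{7}
$$
For $N=1$, the integrand is bounded. For $N\ge2$, it is at most $CN^2\min\{1,(r/N)^4\}$, because $\varphi$ is smooth and even. Integrating this against $r^{-2}dr$ gives $CN$, which proves (7) for $\kappa=1/N$.

For larger $\kappa$, membership in $\Omega$ forces $|s_i|>\kappa|r|/2$ for some $i\ne j$. Given $s_j=r$, this has probability at most $4M/(\kappa|r|)$. Including that factor in the integral gives (7).

On $\Omega$ we have $\nu_\omega^2\le\sigma_j^2+M\kappa^2\sigma^2$. Plancherel's theorem, (5), and (7) now give
$$
\mathbb E\sum_z\int|f_z|^2\le\frac{CM}{\kappa}(\sigma_j^2+M\kappa^2\sigma^2)\,\Theta .
$$
By Cauchy–Schwarz, $\mathbb E\int_G|f|^2$ is at most this quantity times (6). Use the second entry of the minimum for the term $\sigma_j^2$, and the first entry for the other term. This gives (4). ∎

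### A.2 Proof of Theorem 4.2

Assume $W>0$. Fix $\lambda\in[2,n]$, and put
$$
\ell=\lceil\log_\lambda(4n)\rceil,\qquad\rho_k=\lambda^{\ell-k}W,\qquad\eta_k=\rho_k/\lambda .
$$
We construct nested partitions $\mathcal P_0,\dots,\mathcal P_{2\ell}$ of $Z$ whose cells at level $k$ have diameter at most $\rho_k$.

**Step 1: From partitions to a matching.** Let $U_k=\sum_{Q\in\mathcal P_k}|\mu(Q)|$. Any such partitions satisfy
$$
\tfrac12W^2\le\sum_{k=\ell}^{2\ell}\lambda^2\rho_k^2\,U_k. \tag{8}
$$
If $U_\ell\ge1$, this is immediate. Otherwise, match as many points as possible within cells, from the finest level up to level $\ell$. This matches all points. The finest level costs at most $n\rho_{2\ell}^2\le W^2/2$. After level $k$ there are $U_k$ unmatched points, and pairs formed at level $k-1$ have length at most $\lambda\rho_k$. This proves (8).

**Step 2: The partitions.** Let $\mathcal P_0$ consist of the components of the graph joining points at distance at most $W$. Their diameters are at most $2nW\le\rho_0$.

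Put $m_1=4\ell+1$, and $m_k=4\ell$ for $k>1$. A *grid* at level $k$ consists of $m_k$ independent Gaussian vectors $g_i$ and independent uniform shifts $\tau_i\in[0,1)$. Its *walls* in direction $g_i$ are the numbers $\eta_k(\tau_i+\frac12+\mathbb Z)$. It partitions points according to the half-open intervals between walls that contain their projections.

The vectors of levels $1,\dots,k$ give an instance of Lemma A.1, with $M=4\ell k+1$, $\sigma=1/\eta_k$, and $\sigma_j=1/\eta_{k'}$ for a vector of level $k'$. We choose $N_*=n^{O(1)}$ below. For independent vectors at all $2\ell$ levels, let $\mathcal B$ be the event that $\|h_2\|_\infty>1/2$ in one of the instances $\ell\le k\le2\ell$. Assume for now that
$$
\mathbb P(\mathcal B)<(16\ell)^{-2\ell}. \tag{9}
$$
Let $\pi_k$ be the conditional probability of $\mathcal B$ given the vectors of the first $k$ levels.

For $Q\in\mathcal P_{k-1}$, let $o$ be its point of smallest label. Set $H=CL$ and $\Lambda_0=(\lambda L)^C$, with suitably large constants. A level-$k$ grid is *regular* for $Q$ if the following hold.

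1. For all $z,z'\in Z$,
$$
|z-z'|/\lambda\le\max_i|\langle g_i,z-z'\rangle|\le H|z-z'| .
$$
2. For every $i$ and every wall $v$ within $2H\lambda^2\eta_k$ of $\langle g_i,o\rangle$,
$$
\sum_{z\in Z}\frac{\eta_k+|z-o|}{|\langle g_i,z\rangle-v|}\le\Lambda_0n .
$$
3. The vectors of this grid and of the grids that produced $Q$ satisfy $\pi_k\le16\ell\,\pi_{k-1}$.

Each condition fails with probability at most $1/(16\ell)$. For the first, the failure probability is at most $2n^2(\lambda^{-4\ell}+2m_ke^{-H^2/2})$. For the third, use Markov's inequality.

For the second, write a wall as $\langle g_i,o\rangle+\eta_k(\tau'+j)$, where $j$ is an integer and $\tau'$ is uniform on $[0,1)$ and independent of $g_i$. The density of $\langle g_i,z\rangle-v$ is at most $\min\{1/\eta_k,1/|z-o|\}$. Each summand therefore exceeds $x$ with probability at most $4/x$. Truncating the summands at $\Lambda_0n$ and applying Markov's inequality bounds the failure probability for this wall by
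$$
2\big(1+4\ln(\Lambda_0n)\big)/\Lambda_0 .
$$
A union bound over $O(\ell H\lambda^2)$ walls finishes the estimate.

To form $\mathcal P_k$, split each $Q\in\mathcal P_{k-1}$ by a fresh grid conditioned to be regular for $Q$. Condition 1 gives the required diameters.

**Step 3: Reduction to boxes.** Fix $k\ge\ell$. A level-$k$ cell is specified by its component in $\mathcal P_0$, the $M$ vectors along its ancestry, and a box center $t\in\mathbb R^M$. Summing over the boxes of a grid and averaging over its shifts gives Lebesgue measure in $t$. Conditioning on regularity multiplies the density along an ancestry by at most $(1-\frac1{4\ell})^{-2\ell}\le2$. Thus $\mathbb E\sum_Q\mu(Q)^2$ is at most twice the integral of the squared charge over all regular specifications of nonempty cells, with unconditioned Gaussian vectors.

Consider such a specification. By condition 1, the points of $Z$ in its box have diameter at most $\rho_k\le W$, so they lie in one component. The component is therefore determined by the vectors and $t$, and the charge of the cell is $h(t)$.

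Condition 3 and (9) give $\pi_k<1$, and hence $\|h_2\|_\infty\le1/2$. Since $h$ is integer-valued, $|h|\le2|h_1+h_3|$ almost everywhere.

It remains to check that $t\in G$. Let $x$ be a point of the cell. Consider a coordinate $j$ of level $k'$, with reference point $o$. Then $|x-o|\le\lambda^2\eta_{k'}$, so condition 2 covers both walls of the box in this coordinate. Condition 1 gives
$$
1+|t-p_z|_\infty\le\frac32+\frac{H|z-x|}{\eta_k}\le3H\lambda^2\,\frac{\eta_{k'}+|z-o|}{\eta_k}.
$$
Also, $\eta_{k'}d_j(z,t)$ is the distance from $\langle g_j,z\rangle$ to the nearer of the two walls. Hence $t\in G$ with $\Lambda=6H\lambda^2\Lambda_0n$.

Since $|\mu(Q)|\le\mu(Q)^2$, Lemma A.1 now yields
$$
\mathbb EU_k\le16\,\mathbb E\Big[\int_G|h_1|^2+\int|h_3|^2\Big]\le(\lambda L)^C\,\frac{n\Theta}{\eta_k^2}+\frac{CL^2n^2}{N_*}.
$$
Substitute this into (8), and choose $N_*=n^{O(1)}$ so that the last terms contribute at most $W^2/4$. We obtain
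$$
W^2\le(\lambda L)^{C_1}\,n\,\Theta
$$
for an absolute constant $C_1\ge1$.

**Step 4: The two cases.** For (a), take $\lambda=2$ and $q\equiv0$. Then $\mathcal B$ is empty.

For (b), take $\lambda=n^{\varepsilon/(2C_1)}$. Now $\ell$ and $M$ are bounded in terms of $\varepsilon$. Lemma A.1 and Markov's inequality give $\mathbb P(\mathcal B)\le C_\varepsilon L^{C_\varepsilon}n^{-\varepsilon}$. For large $n$, (9) holds and $(\lambda L)^{C_1}\le n^\varepsilon$. ∎

## Appendix B: Proof of Results in Section 5

### B.1 Proof of Lemma 5.1

We use two standard results.

- **Warren's bound** (Goldberg and Jerrum, 1995). A collection of $s\ge N$ polynomials of degree at most two in $N$ variables has at most $(16es/N)^N$ sign patterns, including zeros.
- **Relative VC inequalities** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). For a class of VC dimension at most $V\le D$, with probability at least $1-\delta$, all its sets satisfy $|\mathbb P_D(E)-\mathbb P(E)|\le C(\sqrt{\mathbb P(E)\gamma}+\gamma)$, where $\gamma=(V\ln(2eD/V)+\ln(8/\delta))/D$.

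Suppose $\mathcal C_k$ shatters $V\ge N:=2kd+1$ directions. The orderings of the $2k$ points in these directions are determined by the signs of at most $2k^2V$ linear forms. For fixed orderings and fixed $q\in\{0,\dots,k\}$, membership is determined by $V$ quadratic polynomials in the points and $r$. Thus
$$
2^V\le(k+1)(CkV/N)^{2N},
$$
which gives $V\le Ckd\ln(2k)$. Apply the relative inequalities with a union bound over $k$. If this VC bound exceeds $D$, the claim is trivial.

Finally, (1) gives $S_A\le\|A\|_{\rm op}W/\sqrt D$. With probability at least $1-\delta/2$,
$$
\|A\|_{\rm op}\le\sqrt D+\sqrt d+\sqrt{2\ln(2/\delta)}\le C\sqrt D. \qquad∎
$$

### B.2 Proof of Theorem 5.2

Let $T=C\ln(n/\alpha)$. We first show that, with probability at least $1-\delta/2$,
$$
\sup_{|u|=1}\frac1D\sum_j(\langle a_j,u\rangle^2-T)_+\le C(e^{-cT}+\bar d/D). \tag{10}
$$
We have $(y^2-T)_+\le4(|y|-\sqrt T/2)_+^2$. The function
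$$
u\longmapsto\big\|\big((|\langle a_j,u\rangle|-\sqrt T/2)_+\big)_{j\le D}\big\|_2
$$
is convex. The unit ball lies in the convex hull of twice a $1/2$-net of the sphere, which can be chosen with at most $5^d$ points. At each of these points, the function is 2-Lipschitz in $A$ and has mean at most $C\sqrt De^{-cT}$. Gaussian concentration and a union bound prove (10).

By (1) and convexity, truncating $w^2$ at $TW^2$ changes each of $S^2$ and $S_A^2$ by at most $CW^2(e^{-cT}+\bar d/D)$. Integrate Lemma 5.1 over the sets $\{w^2>r\}$ for $0\le r\le TW^2$, and use Cauchy–Schwarz. This gives
$$
|S_A^2-S^2|\le C\Big(SW\sqrt{T\gamma_n}+W^2\big(T\gamma_n+e^{-cT}+\bar d/D\big)\Big).
$$
By Theorem 4.2(a), $W^2\le CL^CnS^2$. The assumption on $D$ makes the right side at most $\alpha S^2$. ∎

### B.3 Proof of Theorem 5.3

Applying the hypothesis to translates of a cloud shows that $D\ge d$ and
$$
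\frac1D\sum_j\langle a_j,v\rangle^2\le|v|^2\quad\text{for all }v. \tag{11}
$$
Put $K=\sqrt{D/d}\ge1$. Since $\Gamma\ge1$, we may assume that $n$ is large and $K\le n/14$.

For orthonormal vectors $e,f$, call $a$ *steep* if $|\langle a,e\rangle|>K|\langle a,f\rangle|$. Under a uniform rotation of $(e,f)$ within a fixed plane, each $a$ is steep with probability at most $1/K$. By (11) and Markov's inequality, we can choose $e,f$ so that at most $3D/K$ columns are steep and
$$
\frac1D\sum_{a_j\text{ steep}}\langle a_j,e\rangle^2\le\frac6K .
$$

We take $X=\{0\}\cup P$ and $Y=\{e\}\cup P$. The projections of $P$ cut the interval between $0$ and $\langle a,e\rangle$ into gaps, and $w(a)^2$ is the sum of their squared lengths. We build $P$ in two parts.

*Directions that are not steep.* Let $m=\lfloor n/8\rfloor$, and define $\tau$ by $\sinh(m\tau)=2K$, so that $\tau\le CL/n$. Include the points
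$$
2e+\sinh(i\tau)f,\qquad|i|\le m .
$$
Write $a_e=\langle a,e\rangle$ and $a_f=\langle a,f\rangle$. Suppose $a$ is not steep and $a_e\ne0$. The point $2e+tf$ projects into the interval exactly when $t\in-(a_e/a_f)[1,2]$, a subset of $[-2K,2K]$. There, consecutive values of $\sinh(i\tau)$ differ by at most $C\tau(1+|a_e/a_f|)$. All gaps are therefore at most $C\tau(|a_e|+|a_f|)$, and
$$
w(a)^2\le C\tau(a_e^2+a_f^2).
$$
This also holds when $a_e=0$.

*Steep columns.* Divide them into at most $7K$ groups of size at most $d-1$. For each group, choose a unit vector $v$ orthogonal to it. With $J=\lfloor n/(14K)\rfloor$ and a parameter $\rho$, include the points
$$
(i/J)e+\rho v,\qquad1\le i\le J .
$$
Every steep column now has $w(a_j)^2\le\langle a_j,e\rangle^2/J$.

We have used at most $3n/4+1$ points. Pad $P$ to size $n-1$ with copies of $2e$. For every $\rho$,
$$
S_A^2\le C\tau+\frac6{KJ}\le\frac{CL}n .
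$$

If $|\langle g,e\rangle|>2K|\langle g,f\rangle|$, no point of the first part projects into the interval. For almost every $g$, no point of the second part does so once $\rho$ is large. By Fatou's lemma,
$$
\liminf_{\rho\to\infty}S^2\ge\mathbb E\big[\langle g,e\rangle^2\,\mathbf 1\{|\langle g,e\rangle|>2K|\langle g,f\rangle|\}\big]\ge c/K .
$$
Hence $\Gamma\ge cn/(KL)$. ∎

## Appendix C: Proof of Results in Section 6

For bounded $n$, Theorems 6.2 and 6.4 follow from Theorems 4.2(a) and 5.2, together with $W^2\le4nR^2$. In proving them, we therefore assume that $n$ is large and work on the event of Lemma 5.1.

### C.1 Auxiliary Lemma

**Lemma C.1.** *Fix a direction in which $X,Y$ project into $[-Q,Q]$. Suppose the projections of a multiset $P$ leave no gap longer than $\zeta$ in this interval. Then, for every integer $q\ge0$, the cost $w^+$ between $X\cup P$ and $Y\cup P$ satisfies*
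$$
(w^+)^2\le w_q^2+16q^2\zeta Q .
$$

*Proof.* Let $N(s,t)$ count the projections of $P$ in $(s,t]$. In formula (2) for $w^+$, the first term is
$$
(F_X(s)-F_Y(t)-N(s,t))_+\le(F_X(s)-F_Y(t)-q)_++(q-N(s,t))_+ .
$$
The left side vanishes unless $s,t\in[-Q,Q]$. On that region, $N(s,t)\ge(t-s)/\zeta-1$, so the last term integrates to at most $2Qq(q+1)\zeta$. The second term in (2) is symmetric. ∎

### C.2 Proof of Lemma 6.1

Lemma 5.1 implies $\mathbb P_D(E)\ge\frac12\mathbb P(g\in E)-C\gamma_k$ for $E\in\mathcal C_k$. If $k=n$, the claim follows from $w_q\le w$. We may also assume $q<n$.

Otherwise, draw clouds $X',Y'$ of $k$ independent uniform points from $X,Y$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a normalized CDF error larger than $x$ by $2e^{-2kx^2}$. For each fixed $a$, both errors are therefore at most $q/(6n)$, except with probability $n^{-10}$.

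Choose an integer $q'$ with $q/(3n)\le q'/k\le2q/(3n)$, and write $w'$ for the cost of the sampled clouds. When both errors are small, (2) gives
$$
\frac{w_q(a)^2}n\le\frac{w'_{q'}(a)^2}k\le\frac{w(a)^2}n .
$$
The set $E'=\{a:w'_{q'}(a)^2>kr/n\}$ belongs to $\mathcal C_k$. Averaging over $X',Y'$,
$$
\begin{aligned}
\mathbb P_D(w^2>r)&\ge\mathbb E\,\mathbb P_D(E')-n^{-10}\\
&\ge\tfrac12\,\mathbb E\,\mathbb P(g\in E')-C\gamma_k-n^{-10}\\
&\ge\tfrac12\,\mathbb P(w_q(g)^2>r)-C\gamma_k-2n^{-10}. \qquad∎
\end{aligned}
$$

### C.3 Proof of Theorem 6.2

Assume $W>0$ and $\varepsilon\le1/4$. Put $b=n^{2\varepsilon}$ and $\tau=W^2/(bn)$. We claim that some power of two $K\in[1,2bn]$ satisfies
$$
\mathbb P\big(w_{\lfloor K/b\rfloor}(g)^2>K\tau\big)\ge1/K. \tag{12}
$$

Suppose not. Let $K(a)\ge1$ be the least power of two for which $w_{\lfloor K(a)/b\rfloor}(a)^2\le K(a)\tau$. It is at most $2bn$, because $w_q=0$ for $q\ge n$. The failure of (12) gives $\mathbb P(K(g)=2K)\le1/K$, and so $\mathbb EK(g)\le CL$. The slack function $q(a)=\lfloor K(a)/b\rfloor$ then satisfies
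$$
\mathbb Eq(g)\le\frac{CL}b\le n^{-\varepsilon},\qquad
\mathbb E\,w_{q(g)}(g)^2\le CL\tau<\frac{W^2}{n^{1+\varepsilon}}.
$$
This contradicts Theorem 4.2(b).

Apply Lemma 6.1 with $q=\lfloor K/b\rfloor$ and $r=K\tau$. If $K\le2b\sqrt n$, then $kK\le2bn^{3/2}$. Otherwise $q\ge K/(2b)$, and
$$
kK\le\frac{Cn^2b^2L}K+K\le CbLn^{3/2}.
$$
For $D\ge C_\varepsilon n^{3/2+3\varepsilon}\bar d$, both cases give $C\gamma_k+2n^{-10}\le1/(4K)$. Hence
$$
S_A^2\ge K\tau\,\mathbb P_D(w^2>K\tau)\ge\frac\tau4=\frac{W^2}{4n^{1+2\varepsilon}}.
$$
Replace $\varepsilon$ by $\varepsilon/3$. The upper bound on $S_A$ is part of Lemma 5.1. ∎

### C.4 Proof of Theorem 6.4

Assume $W>0$, and center the ball at the origin. Embed the clouds in $\mathbb R^d\times\mathbb R^2$. Add to both clouds the vertices of centered regular $n$-gons in $\{0\}\times\mathbb R^2$, with radii $2^iR$ for $1\le i\le CL$.

This leaves $W$ unchanged. Indeed, any matching sends equally many original points of $X$ and of $Y$ to added points, at cost at least $4R^2$ each. These original points can instead be matched to one another at cost at most $4R^2$ per pair.

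Let $w^+$ be the cost of the enlarged clouds in the Gaussian direction $(g,g')$, and put $Q=C\sqrt LR$. Let $\mathcal G$ be the event that the original clouds project into $[-Q,Q]$, that $n^{-5}\le|g'|\le C\sqrt L$, and that $(w^+)^2\le CLW^2$. Then $\mathbb P(\mathcal G^c)\le Cn^{-10}$.

On $\mathcal G$, some polygon has $2Q\le2^iR|g'|\le CQ$. Its projections leave no gap longer than $CQ/n$ in $[-Q,Q]$. Lemma C.1 gives
$$
(w^+)^2\le w_q(g)^2+C_2LR^2q^2/n\quad\text{on }\mathcal G \tag{13}
$$
for an absolute constant $C_2$.

The enlarged clouds have $O(nL)$ points, and $\mathbb E(w^+)^4\le3W^4$ by (1). Theorem 4.2(a) and Cauchy–Schwarz therefore give $\mathbb E[(w^+)^2\mathbf 1_{\mathcal G}]\ge W^2/(CnL^C)$. Splitting into dyadic levels, we find $\tau=W^2/(CnL^C)$ and $r\in[\tau,CLW^2]$ with
$$
\mathbb P\big(\mathcal G,\ (w^+)^2>2r\big)\ge\tau/r .
$$

Take $q=\lfloor\sqrt{nr/(C_2LR^2)}\rfloor$. By (13), $\mathbb P(w_q(g)^2>r)\ge\tau/r$. The corresponding $k$ in Lemma 6.1 is at most $CnL^2R^2/r$, including when $q=0$. Thus
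$$
\frac{r\gamma_k}\tau\le CL^C\,\frac{n^2R^2}{W^2}\cdot\frac{\bar d\ln(eD/\bar d)}D .
$$
If the right side is below a small absolute constant, Lemma 6.1 gives $S_A^2\ge\tau/4$. Otherwise, the additive term in the theorem bounds $W^2$. ∎

### C.5 Proof of Theorem 6.5

As in (11), translations give $\frac1D\sum_j|a_j|^2\le d$. Zero columns contribute nothing and can be ignored. Put $m=\lfloor n/2\rfloor$ and $J=\lfloor nd/(DL)\rfloor$, so that $1\le J\le n/L$.

Let $X_0$ consist of $m$ independent standard Gaussian points. For each column $a_j$, divide the line into $J$ intervals of equal $N(0,|a_j|^2)$ probability. The *signature* of $X_0$ lists the numbers of its projections in all these intervals. It takes at most $n^{JD}\le e^{nd}$ values.

Let $Y_0$ be a conditionally independent copy of $X_0$ given the signature. Its marginal law is that of $X_0$. Independently, draw $n-m$ points $P$ from $N(0,T^2I_d)$, where $T=C\sqrt L$. Set $X=X_0\cup P$ and $Y=Y_0\cup P$.

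**Step 1: The projections are close.** Fix a column $a$. By Bernstein's inequality and Gaussian tail bounds, the following hold with probability at least $1-n^{-10}$:

- For both $X_0$ and $Y_0$, the count in every initial segment of each of the $J$ intervals is within $C\sqrt{nL/J}$ of its mean.
- Both clouds project into $[-T|a|,T|a|]$.
- The projections of $P$ leave no gap longer than $CT|a|L/n$ in this interval.

For the first assertion, it suffices to take a union bound over a grid of quantiles with mesh at most $1/n$.

The CDFs of $X_0$ and $Y_0$ agree at the endpoints of the $J$ intervals. They therefore differ everywhere by at most an integer $q\le C\sqrt{nL/J}$, and their cost with slack $q$ is zero. Lemma C.1 gives
$$
w(a)^2\le\frac{Cq^2L^2|a|^2}n\le\frac{CDL^4|a|^2}{nd}.
$$
The exceptional event contributes a smaller amount in expectation, since $\mathbb Ew(a)^4\le Cn^2|a|^4$. Averaging over columns,
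$$
\mathbb ES_A^2\le CDL^4/n. \tag{14}
$$

**Step 2: The clouds are far apart.** For a fixed $n$-point cloud $Y$, call $X_0$ *close* to $Y$ if $\sum_{x\in X_0}\operatorname{dist}(x,Y)^2\le c_0nd$. There are $n^m$ assignments of nearest points. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
$$
\mathbb P(X_0\text{ is close to }Y)\le n^m\,\mathbb P(\chi^2_{md}\le c_0nd)\le n^m(3ec_0)^{md/2}\le e^{-2nd}
$$
for a small absolute constant $c_0$, where we used $d\ge L$.

Conditioning on a signature multiplies this bound by at most the reciprocal of that signature's probability. Given the signature, $X_0$ is independent of our random $Y$. Summing over signatures shows that $X_0$ is close to $Y$ with probability at most $e^{-nd}$. Outside this event, $W^2\ge c_0nd$.

Finally, since $d\ge L$, all points have norm at most $R=C\sqrt{dL}$ with probability at least $0.9$. Applying Markov's inequality to (14), we obtain a realization in this ball with $W^2\ge c_0nd$ and $S_A^2\le CDL^4/n$. Both claims follow. ∎
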